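\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Gain}{\mathbf{B}}
\newcommand{\Lat}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\title{How Much Can Information Help or Hurt?\\
Sharp Bounds for Public Signalling in Bayesian Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A public announcement about the state of a network can lower or raise the
congestion caused by selfish users. For parallel networks with polynomial
latencies, Ferguson, Brown, and Marden bounded both effects by a multiple of the
Euclidean distance between the mean of the latency coefficients and their lowest
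values. Their multiplier is at least linear in the number of edges and is
unbounded over priors. We determine the best multipliers that hold for all
priors. With $n\ge2$ parallel edges and $k\ge2$ permitted degrees, one of which
is zero, the multiplier for the gain is $\sqrt{k}$. The multiplier for the loss
is $\sqrt{n+k-2}$ if some degree exceeds one. For affine latencies it is an
algebraic number $\kappa\approx0.7119$, whatever the value of $n$. We then
consider single-commodity acyclic networks in which no edge lies on every path.
If some degree exceeds one, we find the multiplier for the loss exactly on each
series-parallel network, and within a factor of four on each remaining network.
Under optimal signal-dependent tolls, we find the exact multiplier for the gain
on all of these networks.
\end{abstract}

\section{Introduction}
Drivers choose their routes with incomplete knowledge of accidents, road works,
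and weather. A traffic authority or navigation service often knows more, and can
influence congestion by deciding what to announce. This is an instance of
Bayesian persuasion~\cite{KG}. Since drivers ignore the delay they impose on one
another, even a truthful announcement can leave them worse off. The operator
therefore needs to know how large the effect can be in each direction.

Several aspects of this question are understood for \emph{Bayesian congestion
games}. Optimal public signals are hard to approximate, even with affine
latencies~\cite{BCKS}. The ratio between the costs of full revelation and optimal
signalling is at most the price of anarchy~\cite{NX}. Griesbach, Hoefer, Klimm,
and Koglin~\cite{GHKK} show that full revelation is optimal on series-parallel
networks when latencies are affine and only their intercepts are random. They
also show by example that this fails for random slopes and for nonlinear
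latencies.

The closest work is that of Ferguson, Brown, and Marden~\cite{FBM}, which is
continued in~\cite{FBM2}; our comparisons are with the statements in~\cite{FBM}.
They allow every coefficient of a polynomial latency to be random and bound the
change in expected cost caused by a public signal on a parallel network. Their
bound is a measure of uncertainty times a multiplier $\Theta$. This multiplier
grows at least linearly with the number of edges, and it diverges when the
support of the prior is unbounded or a linear coefficient approaches zero. Their
examples do not grow with the network, so they leave open which of these
dependencies are necessary.

We answer this question by finding the optimal multipliers
(Theorem~\ref{thm:parallel}). No dependence on the support is needed, and the
worst-case gain does not depend on the number of edges. The worst-case loss is
also independent of the number of edges for affine latencies, but grows like its
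square root for every nonlinear class. Theorem~\ref{thm:network} extends the
analysis beyond parallel networks, and Theorem~\ref{thm:toll} gives the sharp
bound when tolls accompany the signal. Section~\ref{sec:num} evaluates the
extremal affine instances numerically.

\section{Model}
\subsection{Congestion Games}
Let $G=(V,E)$ be a directed acyclic multigraph with $n$ edges, a source $s$, and
a terminal $t\neq s$. A \emph{path} is a directed $s$--$t$ path, identified with
its set of edges. Every vertex and every edge lies on a path, and $h$ is the
largest number of edges in a path. The network is \emph{parallel} if every edge
joins $s$ to $t$. It is \emph{series-parallel} if it is built from single edges
by series and parallel compositions.

One unit of traffic travels from $s$ to $t$. A \emph{flow} $f\in[0,1]^E$ is a
convex combination of indicator vectors of paths. Given a finite set of degrees
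$\D\subset\mathbb Z_{\ge0}$ and coefficients
$a\in\mathbb R_{\ge0}^{E\times\D}$, the edge latencies and the total latency are
\[
\ell_e(x;a)=\sum_{d\in\D}a_{e,d}x^d,\qquad
\Lat(f;a)=\sum_{e\in E}f_e\,\ell_e(f_e;a).
\]
We also use the notation $\ell_e(x;a)$ for signed vectors $a$. Write $k=|\D|$ and
$D=\max\D$.

\begin{assumption}\label{ass}
We have $0\in\D$ and $k\ge2$, and no edge lies on every path.
\end{assumption}

The last condition is a normalization. An edge on every path adds a linear
function of $a$ to the cost of every flow, so it can be contracted without
changing the effect of a signal.

A \emph{Nash flow} uses only paths of minimum latency. Nash flows exist and all
have the same total latency~\cite{BMW}, which we denote by $\lambda(a)$. We use
two standard consequences of the definition. First, a Nash flow $f$ satisfies
\begin{equation}\label{eq:VI}
\sum_{e}\ell_e(f_e;a)(f_e-f'_e)\le0\quad\text{for every flow }f'.
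\end{equation}
Second, let $p_v$ be the distance from $s$ to $v$ under the lengths
$\ell_e(f_e;a)$. Then $p_t=\lambda(a)$, and each edge $e=(u,v)$ satisfies
\begin{equation}\label{eq:pot}
p_v-p_u\le\ell_e(f_e;a),\quad\text{with equality if }f_e>0.
\end{equation}
The optimal total latency is $\Lat^\star(a)=\min_f\Lat(f;a)$.

\subsection{Information Signalling}
The coefficient vector $\alpha$ is drawn from a prior $\mu_0$ with finite mean
$\bar\alpha$. Let $\check\alpha_{e,d}$ be the infimum of the support of
$\alpha_{e,d}$, and put
\[
m=\bar\alpha-\check\alpha\ge0 .
\]
Following~\cite{FBM}, we measure uncertainty by $\norm{m}$.

A \emph{signalling policy} $\pi$ sends all users the same, possibly randomized,
message about $\alpha$. This includes the policies of~\cite{FBM}, which announce
the cell of a partition that contains $\alpha$. Let $\beta$ be the conditional
mean of $\alpha$ given the message, so that
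\begin{equation}\label{eq:beta}
\beta\ge\check\alpha\quad\text{almost surely},\qquad\Ex\beta=\bar\alpha .
\end{equation}
Latencies are linear in the coefficients. Users who minimize their expected
latency therefore form a Nash flow for $\beta$, and its conditional expected cost
is $\lambda(\beta)$ \cite[Lemmas 1 and 2]{FBM}. The \emph{benefit} of $\pi$ over
sending no message is
\[
\Gain(\pi;\mu_0)=\lambda(\bar\alpha)-\Ex\lambda(\beta).
\]
For given $G$ and $\D$, let $C^-$ and $C^+$ be the smallest constants such that
\begin{equation}\label{eq:C}
-C^-\norm{m}\le\Gain(\pi;\mu_0)\le C^+\norm{m}
\quad\text{for all }\mu_0\text{ and }\pi .
\end{equation}

\subsection{Illustrative Example}
The following instance is Example~4 of~\cite{GHKK}. Two parallel edges have
latency $x^2$, and a fair coin decides which of them suffers an additional delay
of $1$. Uninformed users see $x^2+\frac12$ on both edges, split evenly, and pay
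$\frac34$. Informed users all take the unaffected edge and pay $1$. Thus
$\Gain=-\frac14$ and $\norm{m}=1/\sqrt2$, so $C^-\ge\sqrt2/4$ for two edges and
$\D=\{0,2\}$. We will see that the exact value is $\sqrt2$.

\subsection{Summary of Contributions}
Theorem~1 of~\cite{FBM} concerns parallel networks with $0,1\in\D$ and
$\check\alpha_{e,0},\check\alpha_{e,1}>0$ on every edge. It states that
$|\Gain|\le\Theta\norm{m}$, where
\[
\Theta=k+\frac{\rho^+-\rho_0^-}{2\rho_1^-}(n+k-1),\qquad
\rho_d^-=\min_e\check\alpha_{e,d},\qquad
\rho^+=\max_e\sum_{d\in\D}(d+1)\hat\alpha_{e,d},
\]
and $\hat\alpha_{e,d}$ is the supremum of the support of $\alpha_{e,d}$. Since
$\rho^+\ge\rho_0^-+2\rho_1^-$, we always have $\Theta\ge n+2k-1$.

In Section~\ref{sec:alone} we compute $C^-$ and $C^+$ for all parallel networks
and all degree sets allowed by Assumption~\ref{ass}. Both constants are smaller
than $\sqrt\Theta$ on every instance covered by~\cite{FBM}, and they require
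neither positive coefficients nor bounded support. For $D\ge2$ we also compute
both constants on each series-parallel network, and we find $C^-$ within a factor
of four on each acyclic network. In Section~\ref{sec:toll} we show that the best
multiplier under optimal tolls is $\sqrt{kh}$.

\section{Signalling Alone}\label{sec:alone}
The polynomial $3x^3-3x^2+2x-1=x(2x^2-1)-(1-x)^3$ is strictly increasing,
negative at $1/\sqrt2$, and positive at $1$. Let $\xi\approx0.71806$ be its real
root, and define
\begin{equation}\label{eq:kappa}
\kappa=\sqrt{\xi^4+(1-\xi^2)^2+(1-\xi)^4}\approx0.7119 .
\end{equation}
Note that $\xi^2>\frac12$ and $\kappa^2>\frac12$.

\begin{theorem}\label{thm:parallel}
Let $G$ be a parallel network with $n\ge2$ edges, and let $0\in\D$ and
$k=|\D|\ge2$. The optimal constants in \eqref{eq:C} are
\[
C^+=\sqrt{k},\qquad
C^-=\begin{cases}
\kappa&\text{if }\D=\{0,1\},\\[2pt]
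\sqrt{n+k-2}&\text{if }\max\D\ge2 .
\end{cases}
\]
\end{theorem}

The lower bounds in this paper are approached by full revelation under finitely
supported priors with strictly positive coefficients (Remark~\ref{rem:pos} in the
appendix). The constants are therefore also optimal within the model
of~\cite{FBM}.

The value $\sqrt k$ appears as an example in \cite[eq.~(7)]{FBM}, and
Theorem~\ref{thm:parallel} shows that it cannot be exceeded. The theorem also
corrects \cite[eq.~(8)]{FBM}, which asserts that $\Gain=-\norm{m}$ occurs
whenever $\D$ contains a positive degree. For $\D=\{0,1\}$ this is impossible
unless $m=0$, because $\kappa<1$.

For other networks, define
\[
\Gamma=\max_{P,Q}\big(|E\setminus Q|+(k-1)|P\setminus Q|\big),\qquad
N=n+(k-1)h,
\]
where $P$ and $Q$ range over paths. A parallel network has $h=1$ and
$\Gamma=n+k-2$.

\begin{theorem}\label{thm:network}
Let $G$ be an acyclic network and let Assumption~\ref{ass} hold.
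\begin{enumerate}
\item[(i)] If $G$ is series-parallel, then $C^+=\sqrt{kh}$ and
$C^-\le\sqrt\Gamma$. If also $D\ge2$, then $C^-=\sqrt\Gamma$.
\item[(ii)] In general, $\sqrt{kh}\le C^+\le2\sqrt N$ and $C^-\le2\sqrt N$. If
$D\ge2$, then $C^-\ge\frac12\sqrt N$.
\end{enumerate}
\end{theorem}

The last inequality holds for each network separately. Once a nonlinear term is
allowed, no topology satisfying Assumption~\ref{ass} avoids a worst-case loss of
order $\sqrt n\,\norm{m}$.

We derive the two theorems from four lemmas; all proofs are in the appendix. A
\emph{route} is a simple $s$--$t$ path in the underlying undirected graph. For a
route $W$, let $\chi^W_e$ be $1$, $-1$, or $0$ according as $W$ traverses $e$
forwards, backwards, or not at all. The first lemma compares two equilibria. It
uses the alternating-path technique developed for Braess's paradox and for
perturbed latencies~\cite{LRTW,NS,KS}.

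\begin{lemma}\label{lem:route}
Let $a,b\ge0$, and let $f$ be a Nash flow for $a$. There are routes $W$ and $W'$
such that
\[
\sum_e\chi^W_e\,\ell_e(f_e;b-a)\le\lambda(b)-\lambda(a)
\le\sum_e\chi^{W'}_e\,\ell_e(f_e;b-a).
\]
If $G$ is series-parallel, then $W$ and $W'$ are paths.
\end{lemma}

On a series-parallel network this recovers the known monotonicity of
$\lambda$~\cite{Milchtaich}. Lemma~\ref{lem:route} gives all the upper bounds in
the two theorems except the affine constant, which needs its own argument.

\begin{lemma}\label{lem:affine}
On a parallel network with $n\ge2$ and $\D=\{0,1\}$, we have $C^-=\kappa$.
\end{lemma}

To produce a large loss with nonlinear latencies, we give each edge a rare delay
of its own size. When such a delay is announced, almost all of it is added to the
equilibrium cost. Uninformed users face only the much smaller mean delays, which
one nearly flat path absorbs. The following structure makes these requirements
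compatible. For a sequence of paths $P_1,\dots,P_K$, put
\[
F_r=(P_1\cup\dots\cup P_r)\cap(P_r\cup\dots\cup P_K).
\]
Call the sequence a \emph{sweep} if, for each $r$, the only route contained in
$F_r$ is $P_r$. A sweep is \emph{complete} if its paths cover $E$. For example,
listing the edges of a parallel network once each gives a complete sweep.

\begin{lemma}\label{lem:scales}
Suppose $D\ge2$. If $P_1,\dots,P_K$ is a sweep with union $U$, then
\[
(C^-)^2\ge|U\setminus P_K|+(k-1)|P_1\setminus P_K| .
\]
\end{lemma}

The last lemma supplies the sweeps needed on other networks.

\begin{lemma}\label{lem:sweeps}
Every path $Q$ is the last path of a complete sweep. If $G$ is series-parallel,
the first path of this sweep can be any path $P$ that maximizes
$|P\setminus Q|$.
\end{lemma}

\section{Signalling \& Incentives}\label{sec:toll}
Suppose the operator can also charge tolls that depend on the message. The
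optimal mechanism $T^\star$ of \cite[Proposition~1]{FBM} charges the marginal-cost
tolls of an optimal flow for $\beta$, which makes that flow an equilibrium. It is
the only equilibrium when latencies are strictly increasing, as in~\cite{FBM};
otherwise we select it. The benefit of signalling is then
\[
\Gain(\pi;\mu_0,T^\star)=\Lat^\star(\bar\alpha)-\Ex\Lat^\star(\beta).
\]

\begin{theorem}\label{thm:toll}
Let $G$ be an acyclic network and let Assumption~\ref{ass} hold. For every prior
with finite mean and every signalling policy,
\[
0\le\Gain(\pi;\mu_0,T^\star)\le\sqrt{kh}\,\norm{m}.
\]
The constant $\sqrt{kh}$ is optimal for each $G$ and $\D$.
\end{theorem}

For parallel networks, nonnegativity is due to \cite[Theorem~2]{FBM}, where the
upper bound has the multiplier
\[
\Xi=k+\frac{\rho^+-\rho_0^-}{4\rho_1^-}
\Big(n+\sum_{d\in\D\setminus\{0\}}(d+1)^d\Big).
\]
Theorem~\ref{thm:toll} replaces $\Xi$ by $\sqrt k$. Together with
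Theorem~\ref{thm:network}, it shows that on a series-parallel network tolls
remove the possibility of a loss and leave the multiplier for the gain unchanged.

\section{Numerical Example}\label{sec:num}
The following instances approach the affine constant. For $0<\delta<1$, take two
parallel edges with latencies
\[
\ell_1(x)=\delta+A_1x,\qquad\ell_2(x)=Y_2+(\delta+A_2)x,
\]
where
\begin{equation}\label{eq:example}
(A_1,Y_2,A_2)=\begin{cases}
(1,1,0)&\text{with probability }\delta^2(1-\xi^2),\\
\big(\frac1\xi,0,\frac1{1-\xi}\big)&\text{with probability }\delta^2(1-\xi)^3,\\
(0,0,0)&\text{otherwise.}
\end{cases}
\end{equation}
Since $(1-\xi)^3/\xi=2\xi^2-1$, the mean of this vector is
$\delta^2\big(\xi^2,\,1-\xi^2,\,(1-\xi)^2\big)$. Hence
$\norm{m}=\delta^2\kappa$. Whenever $Y_2\le A_1+\delta$, equating the two
latencies gives
\[
\lambda=\delta+\frac{A_1(Y_2+A_2)}{A_1+A_2+\delta}.
\]
This condition holds in all three states and at the mean. Full revelation
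therefore gives
\begin{equation}\label{eq:ratio}
\frac{-\Gain}{\norm{m}}=\frac1\kappa\left[
\frac{1-\xi^2}{1+\delta}+\frac{(1-\xi)^3}{1+\delta\xi(1-\xi)}
-\frac{2\delta\xi^2(1-\xi)}{1+\delta\big(\xi^2+(1-\xi)^2\big)}\right].
\end{equation}
For $\delta=10^{-1}$, $10^{-2}$, and $10^{-3}$, this ratio is approximately
$0.611$, $0.701$, and $0.711$.

\section{Conclusion}
We have determined how much a public signal can help or hurt on a parallel
network, relative to the uncertainty measure of~\cite{FBM}. The worst loss is
independent of the size of the network for affine latencies and grows like the
square root of the size otherwise. For nonlinear latencies, the same growth
occurs on every acyclic network in which no edge lies on all paths. We have not
determined $C^-$ for affine latencies beyond parallel networks, or the exact
values of $C^-$ and $C^+$ beyond series-parallel networks.

\appendix
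\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:route}]
Let $g$ be a Nash flow for $b$. Let $\varphi_v$ be the distance label of $v$ for
$(g,b)$ minus its label for $(f,a)$, so that $\varphi_s=0$ and
$\varphi_t=\lambda(b)-\lambda(a)$. By \eqref{eq:pot} and the monotonicity of
$\ell_e(\cdot\,;b)$, each edge $e=(u,v)$ satisfies
\begin{align}
\varphi_v-\varphi_u&\le\ell_e(g_e;b)-\ell_e(f_e;a)\le\ell_e(f_e;b-a)
&&\text{if }f_e\ge g_e,\ f_e>0,\label{eq:fw}\\
\varphi_v-\varphi_u&\ge\ell_e(g_e;b)-\ell_e(f_e;a)\ge\ell_e(f_e;b-a)
&&\text{if }g_e\ge f_e,\ g_e>0.\label{eq:bw}
\end{align}
Choose $\gamma\in(0,1)$ so small that $f_e<g_e$ implies $f_e<(1-\gamma)g_e$. The
signed flow $f-(1-\gamma)g$ has value $\gamma>0$. Reversing its negative edges
gives a nonnegative flow of positive value, whose support connects $s$ to $t$. We
obtain a route $W'$ with $f_e>(1-\gamma)g_e$ on its forward edges and
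$f_e<(1-\gamma)g_e$ on its backward edges. Then \eqref{eq:fw} applies to the
forward edges and \eqref{eq:bw} to the backward edges. Summing along $W'$ proves
the upper bound.

In the same way, $g-(1-\gamma)f$ with $\gamma$ small yields a route $W$ whose
forward edges satisfy \eqref{eq:bw} and whose backward edges satisfy
\eqref{eq:fw}. This proves the lower bound.

A route in a parallel composition stays within one part. A route in a series
composition consists of a route in each part. By induction, every route in a
series-parallel network is a path.
\end{proof}

\begin{remark}\label{rem:pos}
The priors constructed in this paper can be made strictly positive with an
arbitrarily small change in the benefit and no change in $m$.
\end{remark}
\begin{proof}
Lemma~\ref{lem:route} gives $|\lambda(b)-\lambda(a)|\le\lVert b-a\rVert_1$. The
same inequality holds for $\Lat^\star$, which is a minimum of linear functions
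with coefficients in $[0,1]$. Adding $\gamma>0$ to every coefficient in every
state thus leaves $m$ fixed and changes either benefit by at most $2nk\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
\emph{Lower bound.} Let $v=(\xi^2,1-\xi^2,(1-\xi)^2)$. Both nonzero vectors in
\eqref{eq:example} have inner product $1$ with $v$, and the mean in
\eqref{eq:example} is $\delta^2v$. Taking the inner product of the mean with $v$
gives $(1-\xi^2)+(1-\xi)^3=\kappa^2$. Hence \eqref{eq:ratio} tends to $\kappa$ as
$\delta\to0$. If $n>2$, give the other edges a deterministic constant latency so
large that they are never used.

\emph{Upper bound: reductions.} We use only \eqref{eq:beta}. If $m=0$, then
$\Gain=0$. Otherwise, since $\lambda$ is positively homogeneous, it suffices to
show that $\norm{m}\le1$ implies $\Ex Z\le\kappa$, where
$Z=\lambda(\beta)-\lambda(\bar\alpha)$. By the perturbation in the proof of
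Remark~\ref{rem:pos}, we may assume that $\check\alpha_{e,1}>0$ for all $e$. Nash
flows are then unique and continuous in the coefficients.

Let $f$ be the Nash flow for $\bar\alpha$, and delete the edges with $f_e=0$.
This preserves $\lambda(\bar\alpha)$ and does not increase $\norm{m}$. It does
not decrease $\lambda(\beta)$, because $\lambda$ is monotone and deleting an edge
has the same effect as making its intercept large. We may thus assume that
$\ell_e(f_e;\bar\alpha)=\lambda(\bar\alpha)$ for every $e$.

Let $g$ be the random Nash flow for $\beta$, and write
\[
Y_e=\beta_{e,0}-\check\alpha_{e,0},\quad
A_e=\beta_{e,1}-\check\alpha_{e,1},\quad
\nu_e=\Ex Y_e,\quad\sigma_e=\Ex A_e,\quad c_e=\bar\alpha_{e,1}.
\]
Here $Y_e,A_e\ge0$, $c_e>\sigma_e$, and $\sum_e(\nu_e^2+\sigma_e^2)\le1$. Since
$\lambda(\beta)\le\ell_e(g_e;\beta)$, every edge satisfies
\begin{equation}\label{eq:edge}
Z\le c_e(g_e-f_e)+Y_e-\nu_e+(A_e-\sigma_e)g_e .
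\end{equation}
Suppose, for a contradiction, that $\Ex Z>\kappa$.

\emph{Step 1: one slope dominates.} Some edge, which we call edge $1$, has
$\Ex g_1\le f_1$. Taking expectations in \eqref{eq:edge} gives
\[
\kappa<(c_1-\sigma_1)\Ex[g_1-f_1]+\Ex[A_1(g_1-f_1)]\le\sigma_1(1-f_1).
\]
Therefore $\sigma_1>1/\sqrt2$ and $f_1<1-\kappa<\frac12$. In particular, there
are other edges, and every other coordinate of $m$ is smaller than $\sigma_1$.

\emph{Step 2: averaging the other edges.} Put
$c_*=(\sum_{e\ne1}1/c_e)^{-1}$. Let $Y_*,A_*,\nu_*,\sigma_*$ be the averages of
$Y_e,A_e,\nu_e,\sigma_e$ over $e\ne1$ with weights $c_*/c_e$. By Step~1 and
Jensen's inequality,
\begin{equation}\label{eq:norm}
\nu_1\le\sigma_1,\qquad\sigma_*\le\sigma_1,\qquad
\sigma_1^2+\nu_*^2+\sigma_*^2\le1 .
\end{equation}
Write $y=g_1$. Averaging \eqref{eq:edge} with these weights and using
$0\le g_e\le1-y$ for $e\neq1$ gives
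\[
Z\le-c_*(y-f_1)+Y_*-\nu_*+(1-y)A_* .
\]
Let $w=c_*/(c_1+c_*)$. For any $\theta\in[0,1]$, which may be random, combine the
last inequality with \eqref{eq:edge} for edge $1$, using weights $1-\theta$ and
$\theta$:
\begin{equation}\label{eq:theta}
\begin{split}
Z\le{}&(\theta-w)(c_1+c_*)(y-f_1)
+\big[\theta(Y_1-\nu_1)-\theta y\sigma_1\big]+\theta yA_1\\
&+(1-\theta)(Y_*-\nu_*)+(1-\theta)(1-y)A_* .
\end{split}
\end{equation}

\emph{Step 3: the case $w\le\xi^2$.} Take $\theta=w$. By \eqref{eq:norm} and the
Cauchy--Schwarz inequality,
\[
\Ex Z\le w\sigma_1+(1-w)\sigma_*\le\xi^2\sigma_1+(1-\xi^2)\sigma_*\le\kappa,
\]
which is a contradiction.

\emph{Step 4: the case $w>\xi^2$.} Take $\theta=\min\{w,\xi^2/y\}$, with
$\theta=w$ if $y=0$. Then $\xi^2\le\theta\le w$. We bound the five terms of
\eqref{eq:theta} in order.
\begin{itemize}
\item The first is nonpositive, since $\theta<w$ implies
$y>\xi^2>\frac12>f_1$.
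\item The second is at most $w(Y_1-\nu_1)+(w-\theta)\nu_1-\theta y\sigma_1$, and
hence at most $w(Y_1-\nu_1)$. This is clear if $\theta=w$. Otherwise
$\theta y=\xi^2>1-\xi^2\ge w-\theta$, and $\sigma_1\ge\nu_1$.
\item The third is at most $\xi^2A_1$.
\item The fourth is at most $(1-\xi^2)Y_*-(1-w)\nu_*$.
\item The fifth is at most $\max\{1-w,(1-\xi)^2\}A_*$, because
$(1-\xi^2/y)(1-y)=1+\xi^2-y-\xi^2/y\le(1-\xi)^2$ for $y>0$.
\end{itemize}
Taking expectations gives
\[
\Ex Z\le\xi^2\sigma_1+(w-\xi^2)\nu_*+\max\{1-w,(1-\xi)^2\}\,\sigma_* .
\]
The squares of the three coefficients sum to at most
\[
\xi^4+(w-\xi^2)^2+(1-w)^2+(1-\xi)^4\le\xi^4+(1-\xi^2)^2+(1-\xi)^4=\kappa^2 .
\]
By \eqref{eq:norm} and the Cauchy--Schwarz inequality, $\Ex Z\le\kappa$. This is
again a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scales}]
The random coefficients will be those indexed by
\[
I=\{(e,0):e\in U\setminus P_K\}\cup
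\{(e,d):e\in P_1\setminus P_K,\ d\in\D\setminus\{0\}\}.
\]
We must show that $C^-\ge\sqrt{|I|}$, and we may assume $I\ne\emptyset$. The
prior will have finitely many states. Edges outside $U$ receive a deterministic
constant latency so large that they are never used, and we ignore them below. Let
$\epsilon>0$ be small. Constants in $O(\cdot)$ depend only on $n$, $K$, and $\D$.

\emph{Step 1: the base state.} For $e\in U$, let $i(e)$ and $j(e)$ be the first
and last indices $r$ with $e\in P_r$. Thus $F_r=\{e:i(e)\le r\le j(e)\}$. Define
\[
\omega_r=\epsilon^{4K(r-1)},\qquad z_r=\epsilon^{2K}\omega_r,\qquad
\Delta_r=\epsilon^{2r-2}z_r,\qquad R_e=\epsilon^{2j(e)} .
\]
Let $f$ be the flow that sends the fraction $\omega_r/(\omega_1+\dots+\omega_K)$
along $P_r$. Then $\omega_{i(e)}/2\le f_e\le2\omega_{i(e)}$, and
$f_e=1-O(\epsilon)$ for $e\in P_1$. Number the vertices by integers $q_v$ in a
topological order. Define the base coefficients $a$ by
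\[
\ell_e(x;a)=q_v-q_u+\psi_e(x),\qquad
\psi_e(x)=R_e\,\frac{x^D-f_e^D}{f_e^{D-1}},\qquad e=(u,v).
\]
These coefficients are nonnegative because $q_v-q_u\ge1\ge R_ef_e$. At $f$, every
path in $U$ has latency $q_t-q_s$, so $\lambda(a)=q_t-q_s$.

We have $\psi_e(x)=R_e(x-f_e)\sum_{l=0}^{D-1}(x/f_e)^l$. Since $D\ge2$, the sum
is at least $1+x/f_e$ for $x\ge0$. Consequently,
\begin{align}
(x-f_e)\psi_e(x)&\ge R_e\max\big\{|x-f_e|^2,\ |x-f_e|^3/f_e\big\}
&&\text{for }x\ge0,\label{eq:low}\\
|\psi_e(x)|&\le2^DR_e|x-f_e|&&\text{for }0\le x\le2f_e.\label{eq:up}
\end{align}

Let $X\ge0$, let $g$ be a Nash flow for $a+X$, and put
\[
y=g-f,\qquad\En=\sum_ey_e\psi_e(g_e).
\]
Since $y$ is a circulation, $\sum_{e=(u,v)}(q_v-q_u)y_e=0$. Applying
\eqref{eq:VI} to $g$ therefore gives
\begin{equation}\label{eq:energy}
\En\le\sum_e\ell_e(1;X)\,|y_e| .
\end{equation}
Every summand of $\En$ is nonnegative. Hence \eqref{eq:low} and \eqref{eq:up}
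give
\begin{equation}\label{eq:local}
|y_e|\le\sqrt{\En/R_e},\qquad\text{and}\qquad
|\psi_e(g_e)|\le2^D\sqrt{R_e\En}\quad\text{if }|y_e|\le f_e .
\end{equation}

\emph{Step 2: an announced delay is paid almost in full.} Fix $(e,d)\in I$ and
let $r=i(e)$, so that $r<K$. Let $X^{e,d}$ have entry $\Delta_r$ at $(e,d)$ and
zeros elsewhere. We claim that
\begin{equation}\label{eq:shock}
\lambda(a+X^{e,d})\ge\lambda(a)+(1-O(\epsilon))\Delta_r .
\end{equation}
Use the notation of Step~1 with $X=X^{e,d}$. By \eqref{eq:energy},
$\En\le\Delta_r|y_e|$.

We first show that $|y_e|=O(z_r)$, and we may assume $y_e\ne0$. Let $S$ be the
set of vertices connected to $s$ in the undirected graph with edges
$F_r\setminus\{e\}$. The only route in $F_r$ is $P_r$, which contains $e$, so
$t\notin S$. The edge $e$ crosses the cut defined by $S$, and no other edge of
$F_r$ does. As $y$ is a circulation, some edge $e'\notin F_r$ has
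$|y_{e'}|\ge|y_e|/n$. There are two possibilities.
\begin{itemize}
\item If $j(e')<r$, then $R_{e'}\ge\epsilon^{2r-2}$. The quadratic bound in
\eqref{eq:low} gives $\epsilon^{2r-2}|y_e|^2/n^2\le\Delta_r|y_e|$, so
$|y_e|\le n^2z_r$.
\item If $i(e')>r$, then
$R_{e'}/f_{e'}\ge\epsilon^{2K}/(2\omega_{r+1})=1/(2z_r)$. The cubic bound in
\eqref{eq:low} gives $|y_e|^3/(2n^3z_r)\le\Delta_r|y_e|\le z_r|y_e|$, so
$|y_e|\le\sqrt{2n^3}\,z_r$.
\end{itemize}
It follows that $\sqrt{\En}=O(\epsilon^{r-1}z_r)$.

Now let $e'$ be any edge of $P_r$. Then $f_{e'}\ge\omega_r/2$ and
$\epsilon^{2K}\le R_{e'}\le\epsilon^{2r}$. By \eqref{eq:local},
\[
|y_{e'}|=O(\epsilon^{-K}z_r)=O(\epsilon f_{e'}),\qquad\text{and so}\qquad
|\psi_{e'}(g_{e'})|=O(\epsilon^{2r-1}z_r)=O(\epsilon\Delta_r).
\]
In particular, $g$ is positive on every edge of $P_r$. Summing \eqref{eq:pot}
along $P_r$ gives
\[
\lambda(a+X^{e,d})=\lambda(a)+\Delta_rg_e^d+O(\epsilon\Delta_r).
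\]
Either $d=0$, or $e\in P_1$ and $g_e=1-O(\epsilon)$. This proves
\eqref{eq:shock}.

\emph{Step 3: the mean delays are almost free.} Let $X=\eta\mathbf 1_I$ with
$\eta>0$. This vector vanishes on $P_K$, and $R_e\ge\epsilon^{2K-2}$ for
$e\notin P_K$. By \eqref{eq:energy} and \eqref{eq:local},
$\En\le nk\eta\,\epsilon^{1-K}\sqrt{\En}$, so
$\sqrt{\En}\le nk\eta\,\epsilon^{1-K}$. For fixed $\epsilon$ and sufficiently
small $\eta$, we thus have $|y_e|\le f_e$ for all $e$. On $P_K$ we have
$R_e=\epsilon^{2K}$, and \eqref{eq:local} gives
$|\psi_e(g_e)|=O(\epsilon\eta)$. The equilibrium cost is at most the latency of
$P_K$, so
\begin{equation}\label{eq:mean}
\lambda(a+\eta\mathbf 1_I)\le\lambda(a)+O(\epsilon\eta).
\end{equation}

\emph{Step 4: the prior.} For each $(e,d)\in I$, let $\alpha=a+X^{e,d}$ with
probability $\eta/\Delta_{i(e)}$. Let $\alpha=a$ with the remaining probability,
which is positive for small $\eta$. Then $\check\alpha=a$,
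$m=\eta\mathbf 1_I$, and $\norm{m}=\eta\sqrt{|I|}$. Under full revelation,
\eqref{eq:shock} and \eqref{eq:mean} give
$-\Gain\ge\eta|I|-O(\epsilon\eta)$. Divide by $\norm{m}$ and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sweeps}]
\emph{Acyclic networks.} The reverse of a sweep is a sweep, so it suffices to
construct a complete sweep that starts at $Q$. We use depth-first search. Let
each vertex other than $t$ select one outgoing edge, with the vertices of $Q$
selecting the edges of $Q$. Since $G$ is acyclic, any such selection is a
spanning tree directed towards $t$. Its path from $s$ is the \emph{current path}.

Call a vertex \emph{exhausted} if each of its outgoing edges has been selected at
some time. While the current path has a vertex that is not exhausted, take the
last such vertex and switch its selection to an edge that has never been
selected. This process terminates. Let $P_1,\dots,P_K$ be the successive current
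paths.

Each edge is selected during a single interval of steps. Hence $F_r$ is contained
in the tree at step $r$, whose only route is $P_r$. So the sequence is a sweep.

A vertex can leave the current path only if it comes after the switching vertex,
in which case it is exhausted. All vertices on the final path are exhausted.
Therefore every visited vertex is exhausted at the end. Its initial selection is
on the current path at its first visit, and each later selection is on the
current path immediately after it is made. Thus all edges leaving a visited
vertex are covered, and their heads are visited. Every vertex is reachable from
$s$, so the sweep is complete.

\emph{Series-parallel networks.} Fix a decomposition of $G$ into binary series
and parallel compositions. Call two paths \emph{separated} if they use different
subpaths in every parallel composition that both traverse. This relation is
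symmetric. If $P$ maximizes $|P\setminus Q|$, then $P$ and $Q$ are separated:
otherwise we could divert $P$ through the other part of a parallel composition
and increase $|P\setminus Q|$. In particular, every path has a separated partner.

We show by induction that any two separated paths $P$ and $Q$ are the first and
last paths of a complete sweep. In this induction we allow edges that lie on
every path. The case of a single edge is trivial.

Suppose $G$ is the series composition of $G_1$ and $G_2$. The restrictions of $P$
and $Q$ are separated in each part. Run the sweep of $G_1$ while following $P$ in
$G_2$, and then run the sweep of $G_2$ while following $Q$ in $G_1$. Each set
$F_r$ is the union of one such set from each of the two sweeps, so it contains
only one route.

Suppose $G$ is the parallel composition of $G_1$ and $G_2$. If $P$ lies in $G_1$
and $Q$ in $G_2$, concatenate a complete sweep of $G_1$ that starts at $P$ with a
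complete sweep of $G_2$ that ends at $Q$. The sets $F_r$ are unchanged.

If both paths lie in $G_1$, then $P\ne Q$. Take a complete sweep of $G_1$ from
$P$ to $Q$, choose $r$ with $P_r\ne P_{r+1}$, and insert a complete sweep of
$G_2$ between these two paths. At the original steps, the sets $F$ are unchanged.
At an inserted step, the part of the set that lies in $G_1$ is contained in
$F_r\cap F_{r+1}$. This intersection contains no route, since such a route would
equal both $P_r$ and $P_{r+1}$. The result is therefore a complete sweep. The
remaining cases follow by exchanging $G_1$ and $G_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
\emph{Upper bounds.} Let $f$ be a Nash flow for $\check\alpha$, and put
$M_e=\ell_e(f_e;m)\ge0$. We have $f_e^{2d}\le f_e$ for $d\ge1$, and $f$ is a
convex combination of paths. By the Cauchy--Schwarz inequality, every
$S\subseteq E$ therefore satisfies
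\begin{equation}\label{eq:CS}
\sum_{e\in S}M_e\le\Big(|S|+(k-1)\max_P|P\cap S|\Big)^{1/2}\norm{m}.
\end{equation}
Since $\beta\ge\check\alpha$, Lemma~\ref{lem:route} gives
$|\lambda(\beta)-\lambda(\check\alpha)|\le\sum_e\ell_e(f_e;\beta-\check\alpha)$.
Taking expectations, and applying the lemma again with $b=\bar\alpha$, we obtain
routes $W$ and $W'$ with
\begin{equation}\label{eq:two}
|\Ex\lambda(\beta)-\lambda(\check\alpha)|\le\sum_eM_e,\qquad
\sum_e\chi^W_eM_e\le\lambda(\bar\alpha)-\lambda(\check\alpha)
\le\sum_e\chi_e^{W'}M_e .
\end{equation}
Hence $|\Gain|\le2\sum_eM_e\le2\sqrt N\norm{m}$.

If $G$ is series-parallel, then $W$ and $W'$ are paths, and
$\lambda(\beta)\ge\lambda(\check\alpha)$ by Lemma~\ref{lem:route}. Now
\eqref{eq:two} and \eqref{eq:CS} give
\[
\Gain\le\sum_{e\in W'}M_e\le\sqrt{kh}\,\norm{m},\qquad
-\Gain\le\sum_{e\notin W}M_e\le\sqrt\Gamma\,\norm{m}.
\]

\emph{Lower bound on $C^+$.} Let $P$ be a path with $h$ edges, and let
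$H=h\sum_{d\in\D}(d+1)$. In the base state, edges of $P$ have latency zero and
all other edges have constant latency $H$. Let $0<\eta<1/h$. For each $e\in P$,
include a state of probability $\eta$ that differs from the base state only in
that all $k$ coefficients of $e$ equal $1/\eta$. The base state has probability
$1-h\eta$. At the mean, every coefficient on $P$ equals $1$, so
$\norm{m}=\sqrt{kh}$.

Under the mean coefficients, send all traffic along $P$. Then $P$ has latency
$kh\le H$ and marginal cost $H$, while every other path has latency and marginal
cost at least $H$. This flow is therefore both Nash and optimal, and
$\lambda(\bar\alpha)=\Lat^\star(\bar\alpha)=kh$. Both costs vanish in the base
state. In each other state, Assumption~\ref{ass} provides a path that avoids the
affected edge, so both costs are at most $nH$. Under full revelation,
\begin{equation}\label{eq:gain}
\min\big\{\Gain(\pi;\mu_0),\ \Gain(\pi;\mu_0,T^\star)\big\}\ge kh-\eta hnH .
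\end{equation}
Letting $\eta\to0$ gives $C^+\ge\sqrt{kh}$.

\emph{Lower bounds on $C^-$.} Let $D\ge2$. If $G$ is series-parallel, take $P$
and $Q$ attaining $\Gamma$. Since $k\ge2$, the path $P$ maximizes
$|P\setminus Q|$. Lemmas~\ref{lem:sweeps} and~\ref{lem:scales} give
$(C^-)^2\ge\Gamma$.

For general $G$, Assumption~\ref{ass} and Menger's theorem give two edge-disjoint
paths. One of them has at most $n/2$ edges. Applying Lemma~\ref{lem:scales} to a
complete sweep that ends at this path gives $(C^-)^2\ge n/2$. Next, let $P$ have
$h$ edges. One of the two edge-disjoint paths, say $Q$, has
$|P\setminus Q|\ge h/2$. The sequence $P,Q$ is a sweep, because $F_1=P$ and
$F_2=Q$. Hence $(C^-)^2\ge kh/2$. Averaging the two bounds gives
$(C^-)^2\ge(n+kh)/4\ge N/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parallel}]
A parallel network with $n\ge2$ is series-parallel, with $h=1$ and
$\Gamma=n+k-2$. Theorem~\ref{thm:network}(i) gives $C^+$ for every $\D$, and it
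gives $C^-$ when $D\ge2$. Lemma~\ref{lem:affine} covers the remaining case
$\D=\{0,1\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toll}]
The function $\Lat^\star$ is a minimum of linear functions with nonnegative
coefficients, so it is concave and monotone. Jensen's inequality gives
$\Gain(\pi;\mu_0,T^\star)\ge0$. Let $f$ be an optimal flow for $\check\alpha$. By
monotonicity and the Cauchy--Schwarz inequality,
\[
\Gain(\pi;\mu_0,T^\star)\le\Lat(f;\bar\alpha)-\Lat(f;\check\alpha)
=\sum_{e,d}m_{e,d}f_e^{d+1}
\le\Big(k\sum_ef_e\Big)^{1/2}\norm{m}\le\sqrt{kh}\,\norm{m}.
\]
Optimality of the constant follows from \eqref{eq:gain} as $\eta\to0$.
\end{proof}

\end{document}
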